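# A Tight Spectrum Theorem for Wait-Less Online Linear Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

For online linear programming (OLP) over $T$ periods, Sun, Gao, Vitercik and Ye obtain regret plus constraint violation $\mathcal O(\log(T/f)+\sqrt f)$ from $T/f$ LP re-solves and additional gradient updates. We determine the optimal trade-off between regret and price updates. With $K$ updates, the minimax regret is
$$\Theta\big((K+2)(T^{2/(K+2)}-1)\big),$$
uniformly in $K$. Thus four re-solves give regret $\mathcal O(T^{1/3})$, for which the earlier bound needs order $T^{1/3}$ re-solves. For logarithmic regret, $\Theta(\log T)$ updates are necessary and sufficient.

Our algorithm solves its LPs in the background and never violates a constraint. Beyond boundedness, it needs only local quadratic growth of the dual at the initial budget. Under the earlier paper's assumptions, with strict complementarity removed, a first-order variant attains the same trade-off with no LP solves and $\mathcal O(m)$ time and memory per period. The lower bound covers arbitrary acceptance rules and adaptively chosen update times. Both bounds extend to any amount of historical data.

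## 1 Introduction

In OLP, a seller with $m$ resources sees orders one at a time and must accept or reject each immediately. Most algorithms keep a vector of dual prices and accept an order when its bid covers the price of the resources it requests.

Sun, Gao, Vitercik and Ye (2025) ask how regret depends on the effort spent maintaining these prices. Their spectrum theorem gives $\mathcal O(\log k+\sqrt{T/k})$ with $k=T/f$ re-solves. Their algorithm also takes gradient steps, and it schedules $\Omega(\sqrt T)$ price updates for every $f$.

Two results improve on this bound under non-degeneracy conditions. Ma et al. (2025) reach $\mathcal O(\log T)$ regret with $\mathcal O(\log T)$ re-solves. Lyu (2026) reaches it with no re-solves, by moving the price after every order. The order $\log T$ cannot be lowered (Bray, 2025). These results leave open how often the learning process has to intervene in the decisions:

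*What is the smallest regret attainable with $K$ price updates, however they are computed?*

**Our contributions.** We answer this question for every $K$, up to a constant factor.

> **Theorem 1.1 (Informal version of Theorems 3.2 and 3.3).** Suppose $H\ge0$ past orders are available, and let $V=T\big(1+\frac{T}{H+1}\big)$. The minimax regret with $K$ updates is of order
> $$\Phi(K):=(K+2)\big(V^{1/(K+2)}-1\big).$$

- *Upper bound.* For $H=0$, each re-solve lowers the exponent of $T$: the regret is $T^{2/3},T^{1/2},T^{2/5},T^{1/3},\dots$ for $K=1,2,3,4,\dots$. The earlier bound has order $\sqrt T$ for every fixed number of re-solves. We need no strict complementarity, no smoothness and no uniformity over budgets.
- *Lower bound.* No policy with $K$ updates in expectation does better, even on one-resource instances satisfying all the assumptions of Sun et al.
- *First-order implementation.* The whole spectrum is attainable without LPs. In the setting of Sun et al., this matches the regret, time and memory of Lyu's algorithm while reducing its $T$ price updates to the optimal $\Theta(\log T)$.

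**Key challenges.** A price held for a long time misallocates orders and lets the inventory drift. A short later stage must then repair the drift. We balance these effects by spacing updates geometrically in the odds $(t+H+1)/(T-t)$. The inventory also drifts while an LP is being solved, so we extrapolate it to the time when the solution will be used.

For the lower bound, a policy may time its updates after seeing favourable data. We therefore use an inequality that holds on every sample path, whatever the update times are.

### 1.1 Related Literature

Table 1 compares results for an unknown distribution and $H=0$. "Response" means the bounds in Assumption 2.3, "uniform" means that they hold over a range of budgets, and SC means strict complementarity.

**Table 1.** Guarantees for OLP with continuous bids. A dagger marks bounds that allow constraint violation.

| Paper | Setting | LP solves | Price updates | Regret |
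|---|---|---|---|---|
| Li and Ye (2022) | Uniform response, SC | $T$ | $T$ | $\mathcal O(\log T\log\log T)$ |
| Ma et al. (2025) | Uniform non-degeneracy | $\mathcal O(\log T)$ | $\mathcal O(\log T)$ | $\mathcal O(\log T)$ |
| Gao et al. (2025) | Quadratic growth | $0$ | $T$ | $\mathcal O(T^{1/3})^\dagger$ |
| Sun et al. (2025) | Uniform response, SC | $T/f$ | $\Theta(f+T/f)$ | $\mathcal O(\log(T/f)+\sqrt f)^\dagger$ |
| Lyu (2026) | Response, SC | $0$ | $T$ | $\mathcal O(\log T)$ |
| **Algorithm 1** | Local quadratic growth | $\le K$ | $\le K$ | $\mathcal O(\Phi(K))$ |
| **Algorithm 2** | Uniform response | $0$ | $\le K$ | $\mathcal O(\Phi(K))$ |
| **Lower bound** | Uniform response, SC | Any | $\le K$ | $\Omega(\Phi(K))$ |

**LP-based methods.** Learning a price once, and perturbing bids to break ties, go back to Devanur and Hayes (2009) and Agrawal et al. (2014). Our case $K=1$ has the familiar exponent of one-time learning. Schedules concentrated near one or both ends of the horizon appear in Agrawal et al. (2014), Jasin and Kumar (2012), and Ma et al. (2025). Li et al. (2024) give upper bounds for few re-solves when the support is finite. For a known distribution with finitely many consumption vectors, Jiang et al. (2022) obtain logarithmic regret from second-order growth without strict complementarity.

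Spreading past consumption errors over the remaining horizon is the correction used by Jasin (2014) and Li and Ye (2022). Our treatment of slack is related to the separate handling of non-binding resources by Chen et al. (2021).

**First-order methods.** Dual subgradient descent has regret $\mathcal O(\sqrt T)$ (Li et al., 2020). We take the idea of separate learning and decision paths from Gao et al. (2025) and Sun et al. (2025).

**Limited updates.** Jasin (2014) and Chen et al. (2016) study infrequent price adjustment with known demand. Cheung et al. (2017) study learning with few price changes and no inventory constraint. Xu et al. (2024) let customers wait until the end of a batch, which our model forbids. We know of no earlier matching bounds in $K$ for OLP with immediate decisions.

**Paper organization.** Section 2 gives the model, Section 3 the algorithms and theorems, and Section 4 a discussion. All proofs are in the appendix.

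## 2 Problem Setup

Norms are Euclidean, vector inequalities and $(\cdot)^+$ act coordinatewise, and $\mathbb I$ is the indicator function.

### 2.1 OLP Formulation

The inventory is $b=Td\in\mathbb R^m$. Order $t$ has bid $r_t$ and consumption $a_t\in\mathbb R^m$, and receives a decision $x_t\in\{0,1\}$. The remaining inventory is $b_t=b-\sum_{\tau\le t}a_\tau x_\tau$. Orders $-H+1,\dots,0$ are historical data and need no decision. The model of Sun et al. is $H=0$.

The hindsight value and the population dual function are
$$\mathrm{OPT}=\max\Big\{\sum_{t=1}^Tr_tx_t:\ \sum_{t=1}^Ta_tx_t\le b,\ x\in[0,1]^T\Big\},\qquad F_c(p)=c^\top p+\mathbb E(r-a^\top p)^+ .$$
Write $F=F_d$, and let $p^*$ minimize $F$ over $p\ge0$. Weak duality gives $\mathbb E\,\mathrm{OPT}\le TF(p^*)$.

### 2.2 Algorithms for OLP

Let $U_t$ be independent uniform variables on $[0,1]$. Let $\mathcal F_t$ be generated by the policy's random seed and by $(r_\tau,a_\tau,U_\tau)_{\tau\le t}$.

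A policy chooses stopping times $0=t_0<t_1<\dots<t_k<T$, where $k$ may be random, and we put $t_j=T$ for $j>k$. At time $t_j$ it selects a measurable rule $\varphi_j:\mathbb R^{1+m}\to[0,1]$ using $\mathcal F_{t_j}$. In *stage* $j$, meaning $t_j<t\le t_{j+1}$, its tentative decision is
$$y_t=\mathbb I\big(U_t\le\varphi_j(r_t,a_t)\big).$$
The policy either always executes $x_t=y_t$, or always applies the inventory check $x_t=y_t\mathbb I(a_t\le b_{t-1})$. It is a **$K$-update policy** if $\mathbb Ek\le K$. Posting a dual price is one choice of rule.

### 2.3 Performance Metrics

We use the criterion of Sun et al.:
$$r(x)=\mathrm{OPT}-\sum_tr_tx_t,\qquad v(x)=\Big\|\Big(\sum_ta_tx_t-b\Big)^+\Big\|,\qquad \Delta_T=\mathbb E[r(x)+v(x)].$$

### 2.4 Assumptions and Auxiliary Results

**Assumption 2.1 (Boundedness).** All orders are i.i.d. from an unknown distribution, with $|r|\le\bar r$ and $\|a\|_\infty\le\bar a$. Also $d\in[\underline d,\bar d]^m$ with $\underline d>0$.

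**Assumption 2.2 (Local growth).** There are $\sigma,\varepsilon_0>0$ such that $F(p)-F(p^*)\ge\frac\sigma2\|p-p^*\|^2$ whenever $p\ge0$ and $\|p-p^*\|\le\varepsilon_0$.

Fix $0<\delta\le\underline d/2$ and let $\mathcal D=d+[-\delta,\delta]^m$. Algorithm 1 may take $\delta=\underline d/2$. The next assumption is needed only for Algorithm 2.

**Assumption 2.3 (Uniform response).** Let $\mathcal V=\{p\ge0:\|p\|\le\bar p\}$, where $\bar p\,c_i\ge\bar r$ for all $c\in\mathcal D$ and all $i$. There are $\lambda,\nu,\mu>0$ such that:

(a) $\mathbb E[aa^\top]\succeq\lambda I$.

(b) For each $c\in\mathcal D$, a minimizer $p^c$ of $F_c$ over $p\ge0$ satisfies, for all $p\in\mathcal V$ and almost surely,
$$\nu|a^\top(p-p^c)|\le\big|\mathbb P(r\ge a^\top p\mid a)-\mathbb P(r\ge a^\top p^c\mid a)\big|\le\mu|a^\top(p-p^c)| .$$

These are parts (a) and (b) of the non-degeneracy assumption of Sun et al., who impose them on a box containing a neighbourhood of $d$. We never use their part (c), strict complementarity. Lemma A.1 shows that the single case $c=d$ already implies Assumption 2.2. Hence Assumption 2.2 follows from the hypotheses of Sun et al. and from those of Lyu.

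Throughout, $C$ denotes a constant that may change between lines. It depends only on $m$, $\delta$ and the constants in the assumptions in force, and never on $T$, $H$ or $K$.

## 3 Odds-Scheduled OLP Algorithm

### 3.1 Algorithm Design

**Update times.** Put $S=T+H+1$ and
$$V(t)=\frac{(T-t)S}{t+H+1},\qquad\text{so that}\qquad V(0)=V,\qquad \frac1{V(t)}=\frac1{T-t}-\frac1S\quad(t<T).\tag{1}$$
Informally, $V(t)$ is the variance of all future consumption if the price estimated at time $t$ is never changed.

Let $k$ be the largest integer in $[0,K]$ with $V^{1/(k+2)}\ge16$, or $k=0$ if there is none. Set
$$\rho=V^{1/(k+2)},\qquad t_j=\min\{t\in\mathbb Z_{\ge0}:V(t)\le V\rho^{-j}\}\quad(0\le j\le k),\qquad t_{k+1}=T.$$
We abbreviate
$$n_j=T-t_j,\quad\alpha_j=t_j+H+1,\quad\ell_j=t_{j+1}-t_j,\quad V_j=V(t_j),\quad\omega_j=\frac{\alpha_jn_j}S,\quad w_j=\lfloor\omega_j/3\rfloor .$$

**Prices and slacks.** Let $\eta=1/T$ and $\tilde r_t=r_t-\eta U_t$. Stage $j$ has a target consumption rate $c_j\in\mathcal D$. On the window $I_j=(t_j-2w_j,\,t_j-w_j]$, solve
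$$\max\ \sum_{t\in I_j}\tilde r_t\chi_t\quad\text{s.t.}\quad\sum_{t\in I_j}a_t\chi_t+w_js=w_jc_j,\quad s\ge0,\quad0\le\chi\le1.\tag{LP$_j$}$$
Choose a primal–dual optimal pair by any fixed measurable rule. Let $s_j$ be its slack and $p_j$ its vector of resource prices. If $w_j=0$, set $p_j=s_j=0$.

> **Algorithm 1 (Odds-scheduled re-solving).**
>
> Set $z_0=c_0=d$ and $N_0=\hat N_0=0$. Compute $(p_0,s_0)$ from the historical data. In each period $t$ of stage $j$:
>
> 1. Set $y_t=\mathbb I(\tilde r_t\ge a_t^\top p_j)$ and execute $x_t=y_t\mathbb I(a_t\le b_{t-1})$.
> 2. Record the consumption error $N_t=N_{t-1}+a_ty_t+s_j-c_j$.
> 3. If $j<k$ and $t=t_{j+1}-w_{j+1}$, set
> $$\hat N_{j+1}=2N_t-N_{t-w_{j+1}},\qquad z_{j+1}=z_j-\frac{\hat N_{j+1}-\hat N_j}{n_{j+1}},\qquad c_{j+1}=\Pi_{\mathcal D}(z_{j+1}),$$
> and start solving $(\mathrm{LP}_{j+1})$ in the background.

Here $\Pi$ denotes Euclidean projection. An LP with $w_j$ orders has $w_j$ periods in which to finish, and decisions continue at the old price meanwhile. By Lemma B.1(b), the LPs solved during the horizon contain at most $T/2$ orders in total.

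### 3.2 Algorithm Analysis

Define the mean consumption, the pricing residual and the tracking error by
$$g(p)=\mathbb E[a\,\mathbb I(\tilde r\ge a^\top p)],\qquad e_j=g(p_j)+s_j-c_j,\qquad W_j=\max_{t_j\le t\le t_{j+1}}\|N_t-\hat N_j\| .$$

**Theorem 3.1 (Performance decomposition).** Let Assumptions 2.1 and 2.2 hold, and let $0\le\eta\le1/T$. Run Algorithm 1 with any $\mathcal F_{t_j}$-measurable pairs $p_j,s_j\ge0$ such that $p_j^\top s_j=0$. Then $v(x)=0$ on every sample path, and
$$\Delta_T\le C\,\mathbb E\Big[1+\sum_{j\le k}\ell_j\|e_j\|^2+\sum_{j\le k}n_j\|z_j-d\|^2+\sum_{j<k}\frac{W_j^2}{n_{j+1}}+W_k\Big].$$

**Theorem 3.2 (Spectrum: upper bound).** Under Assumptions 2.1 and 2.2, for all integers $T\ge2$ and $H,K\ge0$, Algorithm 1 makes at most $K$ updates, has $v(x)=0$, and satisfies
$$\Delta_T\le C\,\Phi(K).$$

The algorithm does not need to know $\sigma$ or $\varepsilon_0$.

**Theorem 3.3 (Spectrum: lower bound).** There are absolute constants $c_*>0$ and $T_0$, and a family $\{\mathcal P_\theta\}$ of one-resource instances, with the following properties. The family satisfies Assumptions 2.1–2.3 with common constants, as well as strict complementarity. For all $T\ge T_0$ and $H,K\ge0$, every policy that is a $K$-update policy under each $\mathcal P_\theta$ has
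$$\sup_\theta\Delta_T(\mathcal P_\theta)\ge c_*\Phi(K).$$

**Remark 3.4 (Comparison of spectra).** The function $\Phi$ decreases in $K$, tends to $\log V$, and is $\mathcal O(\log T)$ once $K\ge\log T$. Take $H=0$ and give Algorithm 1 the same number $K=\lfloor T/f\rfloor\ge2$ of re-solves as Sun et al. Then $\Phi(K)=\mathcal O(\log(T/f)+\sqrt f)$:

- For $K=2$, both sides have order $\sqrt T$.
- For $3\le K\le T^{1/5}$, we have $\Phi(K)=\mathcal O(T^{2/5})=\mathcal O(\sqrt f)$.
- For larger $K$, we have $\Phi(K)=\mathcal O(\log T)=\mathcal O(\log K)$.

Their bound becomes logarithmic only at $\Omega(T/\log^2T)$ re-solves. Algorithm 1 never uses more than $\frac12\log_2T$.

**Remark 3.5 (Warm start and known distributions).** For $H\ge T$, the rate is $(K+2)(T^{1/(K+2)}-1)$. This is also the minimax rate for a known distribution. The upper bound follows by simulating $T$ historical orders. The lower bound holds for uniform bids and is proved in Appendix C.3.

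**Technical intuitions.** Stage $j<k$ costs about $V_j/V_{j+1}$, and the last stage costs about $\sqrt{V_k}$. If the last cost is counted twice, these $k+2$ numbers have product $V$. Their sum is smallest when each equals $V^{1/(k+2)}$.

Step 2 books the planned slack $s_j$ as if it were consumed. This keeps every coordinate of the target near $d$, so the analysis never has to identify the binding resources.

### 3.3 Algorithm Extension

The LPs serve only to produce complementary pairs with small residual. One pass of stochastic gradient descent can do the same. Let $0<\sigma\le\nu\lambda$ be known.

> **Algorithm 2 (First-order variant).**
>
> Run Algorithm 1 with $\eta=0$. When $w=w_j\ge1$, replace $(\mathrm{LP}_j)$ by the following pass over the orders $(r^i,a^i)_{i=1}^w$ arriving in $(t_j-w,t_j]$. Start from $q_1=0$ and compute
> $$y^i=\mathbb I\big(r^i\ge(a^i)^\top q_i\big),\qquad q_{i+1}=\Pi_{\mathcal V}\Big(q_i-\frac{c_j-a^iy^i}{\sigma(i+1)}\Big).$$
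> With $u=q_{w+1}+\frac1w\sum_ia^iy^i-c_j$, return $p_j=\Pi_{\mathcal V}(u)$ and $s_j=(-u)^+$.

The iterates $q_i$ are never posted. The projection $\Pi_{\mathcal V}$ takes the positive part and rescales it if necessary.

**Theorem 3.6 (First-order spectrum).** Under Assumptions 2.1 and 2.3, Algorithm 2 satisfies all conclusions of Theorem 3.2. It solves no LP, stores $\mathcal O(m)$ numbers, and uses $\mathcal O(m)$ operations per period.

### 3.4 Algorithm Application

The two bounds give the update budget needed for a regret target.

**Proposition 3.7 (Optimal number of updates).** Let $H=0$. In the minimax sense:

(a) For fixed $K$ and $\epsilon\in(0,1]$, regret $\mathcal O(T^\epsilon)$ is attainable exactly when $K\ge2/\epsilon-2$.

(b) For fixed $\beta>1$, the least number of updates giving regret $\mathcal O(\log^\beta T)$ is $\Theta(\log T/\log\log T)$.

(c) The least number of updates giving regret $\mathcal O(\log T)$ is $\Theta(\log T)$.

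## 4 Conclusion and Discussion

We have determined the minimax regret of OLP jointly in the horizon, the number of updates and the amount of prior data. A schedule fixed in advance, with one price per stage, is optimal up to a constant among adaptive schedules and arbitrary acceptance rules.

The optimality is worst-case, and special classes such as finite-support distributions can be easier. We have not optimized the dependence on $m$, and we report no experiments. The hypotheses of Algorithm 1 are weaker than Lyu's. Those of Algorithm 2 are incomparable with Lyu's, since they omit strict complementarity but retain uniformity in the budget. Attaining the whole spectrum with $\mathcal O(m)$ memory under local growth alone remains open.

# Appendix

**Structure of the appendix.** Appendix A analyses a single price and the two ways of computing it. Appendix B analyses the schedule and the inventory. Appendix C proves the main results. The lemmas behind the lower bound are in Appendix D.

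## A Primary Results and Properties

### A.1 Preliminary Results

**Lemma A.1 (Response implies growth).** Let Assumption 2.1 hold, and let Assumption 2.3 hold for one vector $c$. Take $\eta=0$, $0<\sigma\le\nu\lambda$ and $L=\mu m\bar a^2$. Then $p^c\in\mathcal V$, and for $p\in\mathcal V$,
$$\|g(p)-g(p^c)\|\le L\|p-p^c\|,\qquad(c-g(p))^\top(p-p^c)\ge\sigma\|p-p^c\|^2.\tag{2}$$
The vector $s^c=c-g(p^c)$ satisfies $s^c\ge0$ and $(p^c)^\top s^c=0$. If $c=d$, Assumption 2.2 holds with $\varepsilon_0=\min\{\bar p/2,\ \sigma\bar p^3/(8\bar r)\}$.

**Lemma A.2 (One-period loss).** Let Assumptions 2.1 and 2.2 hold. For $p,s\ge0$ with $p^\top s=0$, put $u=d-g(p)-s$. Then
$$F(p^*)-\mathbb E[r\,\mathbb I(\tilde r\ge a^\top p)]\le u^\top p^*+C\|u\|^2+\eta .$$

**Proof of Lemma A.1.** We have
$$(\bar r/\bar p)\|p^c\|\le c^\top p^c\le F_c(p^c)\le F_c(0)\le\bar r,\tag{3}$$
so $p^c\in\mathcal V$. The upper response bound gives the first inequality in (2). The lower response bound and monotonicity of tail probabilities give
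$$(g(p^c)-g(p))^\top(p-p^c)\ge\nu\,\mathbb E(a^\top(p-p^c))^2\ge\sigma\|p-p^c\|^2 .$$

Let $p_\tau=p^c+\tau(p-p^c)$ for $\tau\in(0,1]$. Since $c-g(p_\tau)\in\partial F_c(p_\tau)$ and $p^c$ is optimal, $(c-g(p_\tau))^\top(p-p^c)\ge0$. Letting $\tau\downarrow0$ gives
$$(s^c)^\top(p-p^c)\ge0\qquad(p\in\mathcal V).\tag{4}$$
Adding the last two displays proves the second inequality in (2). Integrating it along the segment gives $F_c(p)-F_c(p^c)\ge\frac\sigma2\|p-p^c\|^2$ on $\mathcal V$.

Use this at $p=0$ in (3) to get $\bar p-\|p^c\|\ge\sigma\bar p\|p^c\|^2/(2\bar r)$. Considering whether $\|p^c\|\le\bar p/2$, we conclude that $\bar p-\|p^c\|\ge\varepsilon_0$. Thus $\mathcal V$ contains every $p\ge0$ within distance $\varepsilon_0$ of $p^c$. This proves the growth claim. It also lets us vary each coordinate separately in (4), which gives $s^c\ge0$ and complementarity. ∎

**Proof of Lemma A.2.** Let $y=\mathbb I(\tilde r\ge a^\top p)$. Then $(r-a^\top p)y\ge(r-a^\top p)^+-\eta$. Taking expectations and using $p^\top s=0$ gives $\mathbb E[ry]\ge F(p)-u^\top p-\eta$. Hence
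$$F(p^*)-\mathbb E[ry]-u^\top p^*\le u^\top(p-p^*)-\big(F(p)-F(p^*)\big)+\eta.\tag{5}$$
With $\xi=\|p-p^*\|$, convexity and Assumption 2.2 give $F(p)-F(p^*)\ge\frac\sigma2\xi\min\{\xi,\varepsilon_0\}$.

If $\|u\|\le\sigma\varepsilon_0/2$, the right side of (5) is therefore at most $\|u\|^2/(2\sigma)+\eta$. Otherwise, use $F(p^*)\le\bar r$ and $\|p^*\|\le\bar r/\underline d$. The left side of (5) is then at most $2\bar r+(\bar r/\underline d)\|u\|\le C\|u\|^2$. ∎

### A.2 LP-based Analysis

**Lemma A.3 (LP residual).** Under Assumption 2.1, the pairs of Algorithm 1 satisfy
$$p_j,s_j\ge0,\qquad p_j^\top s_j=0,\qquad\mathbb E\|e_j\|^2\le C/\omega_j.\tag{6}$$

**Proof of Lemma A.3.** If $w_j=0$, then $\omega_j<3$ and $e_j$ is bounded, so (6) holds. Otherwise $w=w_j\ge\omega_j/6$. The LP is feasible and bounded, and its optimality conditions give the first two claims. They also give $\chi_t=\mathbb I(\tilde r_t\ge a_t^\top p_j)$ unless $\tilde r_t=a_t^\top p_j$.

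Almost surely, no price has more than $m$ such ties. To see this, condition on the unperturbed orders. Any $m+1$ consumption vectors satisfy a nontrivial relation $\sum\kappa_ta_t=0$. Ties at all of them would force $\sum\kappa_t\tilde r_t=0$, which has probability zero.

Let $\hat g(p)=\frac1w\sum_{t\in I_j}a_t\mathbb I(\tilde r_t\ge a_t^\top p)$. The LP constraint now gives
$$\|e_j\|\le\sup_p\|\hat g(p)-g(p)\|+m^{3/2}\bar a/w.$$

We use the following standard bound (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). For a measurable VC-subgraph class of index $\mathsf v$ bounded by $\bar a$, the supremum deviation of a $w$-sample mean from its expectation has second moment $\mathcal O(\bar a^2\mathsf v/w)$. For each coordinate $i$, the functions $a_i\mathbb I(\tilde r\ge a^\top p)$ are a fixed function times indicators of half-spaces. They form such a class with $\mathsf v=\mathcal O(m)$ (ibid., Lemmas 2.6.15 and 2.6.18).

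Thus $\mathbb E\|e_j\|^2\le C/w$. Since the bound is uniform in $p$, the target $c_j$ may depend on the sample. ∎

### A.3 First-order Analysis

**Lemma A.4 (First-order residual).** Under Assumptions 2.1 and 2.3, the pairs of Algorithm 2 satisfy (6).

**Proof of Lemma A.4.** The case $w_j=0$ is as before. Otherwise $p_j$ is a multiple of $u^+$ and $s_j=(-u)^+$, so the pair is nonnegative and complementary.

Condition on $\mathcal F_{t_j-w}$. This fixes $c=c_j$ and leaves the next $w$ orders i.i.d. Let $E_i=\mathbb E\|q_i-p^c\|^2$ and $M=\sqrt m(\bar a+\bar d+\delta)$. Non-expansiveness of the projection and (2) give
$$E_{i+1}\le\Big(1-\frac2{i+1}\Big)E_i+\frac{M^2}{\sigma^2(i+1)^2}.$$
By induction, $E_i\le M^2/(\sigma^2i)$ for $i\ge2$. Also $E_1\le\bar p^2$.

Put $u^c=p^c-s^c$. Then
$$u-u^c=(q_{w+1}-p^c)+\frac1w\sum_i\big(a^iy^i-g(q_i)\big)+\frac1w\sum_i\big(g(q_i)-g(p^c)\big).$$
The middle term averages bounded martingale differences. The last term has $L^2$ norm at most $\frac Lw\sum_i\sqrt{E_i}$. So all three terms have $L^2$ norm at most $C/\sqrt w$.

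By complementarity, $\Pi_{\mathcal V}(u^c)=p^c$ and $(-u^c)^+=s^c$. Both maps are non-expansive, so
$$\|e_j\|=\|g(p_j)-g(p^c)+s_j-s^c\|\le(L+1)\|u-u^c\|.\qquad∎$$

## B Algorithm Design and Analysis

In this appendix $V\ge256$, so that $\rho\ge16$.

**Lemma B.1 (Schedule).**

(a) We have $t_k<T$, $V_k\le\rho^2$, and $4\le V_j/V_{j+1}\le4\rho$ for $j<k$.

(b) We have $2w_0\le H$, and $2w_j\le\ell_{j-1}$ for $1\le j\le k$.

(c) We have $\ell_j/\omega_j\le4\rho$ for $j\le k$.

(d) The quantity $\omega_j+\ell_j+\ell_j^2/\omega_j$ is at most $12\rho\,\omega_{j+1}$ for $j<k$, and at most $3\rho^2$ for $j=k$.

**Lemma B.2 (Dynamics of resource usage).** If (6) holds, then
$$\mathbb EW_j^2\le C\rho\,\omega_{j+1}\ \ (j<k),\qquad\mathbb EW_k^2\le C\rho^2,\qquad\mathbb E\|z_j-d\|^2\le C\rho/V_j\ \ (j\le k).$$

**Proof of Lemma B.1.** The function $V(t)$ decreases, $V(T-1)\le2$, and $V(t-1)\le4V(t)$ for $1\le t\le T-1$. Since $V\rho^{-k}=\rho^2$, we get $t_k<T$ and $V\rho^{-j}/4\le V_j\le V\rho^{-j}$. This proves (a).

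For $j<k$, identity (1) gives
$$\frac{\ell_jS}{\alpha_jn_{j+1}}=\frac{V_j}{V_{j+1}}-1\le4\rho,\qquad\frac{\ell_jS}{\alpha_{j+1}n_j}=1-\frac{V_{j+1}}{V_j}\ge\frac34.\tag{7}$$
The second relation gives $\ell_j\ge\frac34\omega_{j+1}\ge2w_{j+1}$. Also $3w_0\le\omega_0<H+1$. This proves (b).

The first relation in (7) gives (c) for $j<k$. For the last stage, $\ell_k/\omega_k=1+n_k/\alpha_k\le1+\sqrt{V_k}\le1+\rho$.

For (d), use $1/\omega_j=1/\alpha_j+1/n_j$ and $\ell_j\le n_j$ to get
$$\ell_j+\ell_j^2/\omega_j\le2\ell_j\alpha_{j+1}/\alpha_j .$$
For $j<k$, the right side is at most $8\rho\,\omega_{j+1}$ by (7), while $\omega_j/\omega_{j+1}\le n_j/n_{j+1}\le V_j/V_{j+1}\le4\rho$. For $j=k$, the right side equals $2V_k$, while $\omega_k\le V_k$. ∎

**Proof of Lemma B.2.** In stage $j$,
$$N_t-N_{t-1}=e_j+\zeta_t,\qquad\zeta_t=a_ty_t-g(p_j),$$
and the $\zeta_t$ are bounded martingale differences. Doob's inequality and (6) give
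$$\mathbb E\max_{t_j\le t\le t_{j+1}}\|N_t-N_{t_j}\|^2\le C(\ell_j+\ell_j^2/\omega_j).$$
For $j\ge1$,
$$N_{t_j}-\hat N_j=(N_{t_j}-N_{t_j-w_j})-(N_{t_j-w_j}-N_{t_j-2w_j}).$$
Both windows lie in stage $j-1$ by Lemma B.1(b), so their drifts $w_je_{j-1}$ cancel. What remains is a signed sum of $2w_j$ martingale differences, with second moment at most $C\omega_j$. For $j=0$ the difference is zero. Lemma B.1(d) now gives both bounds on $W_j$.

For $1\le i\le k$,
$$\hat N_i-\hat N_{i-1}=2(N_{t_i-w_i}-\hat N_{i-1})-(N_{t_i-2w_i}-\hat N_{i-1})$$
has norm at most $3W_{i-1}$. Since $\omega_i/n_i^2=1/V_i$, Minkowski's inequality gives
$$\big(\mathbb E\|z_j-d\|^2\big)^{1/2}\le\sum_{i=1}^j\frac{3(\mathbb EW_{i-1}^2)^{1/2}}{n_i}\le C\sqrt\rho\sum_{i=1}^jV_i^{-1/2}\le2C\sqrt{\rho/V_j}.$$
The last step uses $V_i\ge4V_{i+1}$. ∎

## C Main Results

### C.1 Proof of Theorem 3.1

The inventory check keeps $b_t\ge0$, so $v(x)=0$.

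Let $j(t)$ be the stage of period $t$, and define the booked inventory
$$B_t=b-\sum_{\tau\le t}(a_\tau y_\tau+s_{j(\tau)})=b-\sum_{\tau\le t}c_{j(\tau)}-N_t .$$
The target update says $n_{j+1}z_j+\hat N_j=n_{j+1}z_{j+1}+\hat N_{j+1}$. By induction, $b-\sum_{\tau\le t}z_{j(\tau)}=(T-t)z_j+\hat N_j$ throughout stage $j$. Therefore, in stage $j$,
$$B_t=(T-t)z_j-(N_t-\hat N_j)+\sum_{\tau\le t}(z_{j(\tau)}-c_{j(\tau)}).\tag{8}$$
Put $Q=\sum_jn_j\|z_j-d\|^2$. If $z_j\ne c_j$, then $\|z_j-d\|>\delta$. Hence $\|z_j-c_j\|\le\|z_j-d\|^2/\delta$ always, and (8) gives $\|B_T\|\le W_k+Q/\delta$.

*Tentative decisions.* Apply Lemma A.2 in each period, conditionally on the past, with $u_j=d-g(p_j)-s_j$. We have $\|u_j\|\le\|z_j-d\|+\|e_j\|$ and $\mathbb E\sum_j\ell_ju_j=\mathbb EB_T$. Thus
$$TF(p^*)-\mathbb E\sum_tr_ty_t\le1+C\,\mathbb E\Big[W_k+Q+\sum_j\ell_j\|e_j\|^2\Big].\tag{9}$$

*The inventory check.* Suppose $x\ne y$. Let $\tau$ be the first period in which they differ, and let $j=j(\tau)$. The reward lost is at most $\bar r(1+T-\tau)$. Since slacks are nonnegative, $B_\tau$ has a negative coordinate.

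If $z_i\ne c_i$ for some $i\le j$, then $T-\tau\le n_i\le Q/\delta^2$.

Otherwise the last sum in (8) vanishes and every coordinate of $z_j$ is at least $\underline d/2$. So $T-\tau\le2W_j/\underline d$. When $j<k$ we also have $T-\tau\ge n_{j+1}$, and hence
$$T-\tau\le\frac{(T-\tau)^2}{n_{j+1}}\le\frac{4W_j^2}{\underline d^2n_{j+1}}.$$

In every case the loss is at most $C\big(1+Q+W_k+\sum_{j<k}W_j^2/n_{j+1}\big)$. Add its expectation to (9) and use $\mathbb E\,\mathrm{OPT}\le TF(p^*)$. ∎

### C.2 Proof of Theorems 3.2 and 3.6

We always have $\Phi(K)\ge\log V\ge\log2$. If $V<256$, then $T<256$ and the bound is trivial.

Let $V\ge256$. Lemmas A.3 and A.4 give (6) for the two algorithms, and Lemma A.1 supplies Assumption 2.2 for Algorithm 2. Since $\omega_j\le n_j\le V_j$, Lemmas B.1(c) and B.2 bound the expectation of each summand in Theorem 3.1 by $C\rho$. Hence $\Delta_T\le C(k+2)\rho$.

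If $k=K$, then $(k+2)\rho\le\frac{16}{15}\Phi(K)$. If $k<K$, maximality of $k$ gives $V^{1/(k+3)}<16$, so $\rho<64$. As $k+2\le\log_{16}V$, we get $(k+2)\rho\le C\log V\le C\Phi(K)$.

The windows of Algorithm 2 are disjoint. It therefore keeps a constant number of $m$-vectors and performs a constant number of vector operations per period. ∎

### C.3 Proof of Theorem 3.3

We use the instances, the notation and the lemmas of Appendix D. All constants here are absolute.

By (1), $V_j\gamma_j=V_j/V_{j+1}-1$. Since $1+X_j^2\ge Z_jV_j$ and $Z_j\le1$, on every sample path
$$\Gamma+k\ge\sum_{j<J}Z_j\frac{V_j}{V_{j+1}}+\sqrt{Z_JV_J}+\sqrt{Z_JV_J}.$$
The $J+2$ terms on the right have product $V\prod_{j\le J}Z_j$.

Let $\xi=e^{-C_1}V^{1/(K+2)}$, with $C_1$ from Lemma D.2, and suppose first that $\xi\ge e$. Apply the inequality $x\ge\xi(\log x+1-\log\xi)$ to each term. As $J\le k$,
$$\Gamma+k\ge\xi\Big[\log V-\sum_{j\le k}\log\frac1{Z_j}-(k+2)(\log\xi-1)\Big].$$
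Taking expectations and using Lemma D.2 and $\mathbb Ek\le K$ gives $\mathbb E\Gamma+K\ge(K+2)\xi$. Lemma D.3 then yields
$$(K+2)V^{1/(K+2)}\le C_2(\Delta+K+2).\tag{10}$$
If $\xi<e$, then (10) holds directly after enlarging $C_2$.

If $V^{1/(K+2)}\ge2C_2$, then (10) gives $\Delta\ge\Phi(K)/(2C_2)$. Otherwise, $e^x-1\le xe^x$ and $V\le T^3$ give $\Phi(K)\le6C_2\log T$, and Lemma D.4 applies. In both cases $\Delta\ge\Phi(K)/C$ for large $T$. Since $\sup_\theta\Delta_T=\Delta-2$ and $\Phi(K)\ge\log T$, the theorem follows.

For a known distribution, fix $\theta=1/2$ and replace $V(t)$ by $T-t$. The identity $V_j\gamma_j=V_j/V_{j+1}-1$ still holds, and Lemma D.2 needs only the estimate (12). Everything else is unchanged, which proves the lower bound in Remark 3.5. ∎

### C.4 Proof of Proposition 3.7

Here $V=T(T+1)$. For fixed $K$ we have $\Phi(K)=\Theta(T^{2/(K+2)})$, which gives (a).

In general, $\Phi(K)=\frac{e^x-1}x\log V$ with $x=\frac{\log V}{K+2}$. For (b), $x=\mathcal O(\log\log T)$ is necessary and $x\le(\beta-1)\log\log T$ is sufficient. For (c), $x=\mathcal O(1)$ is necessary and sufficient. ∎

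## D Auxiliary Results for the Lower Bound

**Instances.** Take $m=1$, $a\equiv1$ and $d=1/2$. For $\theta\in(0,1)$, let the bid density under $\mathcal P_\theta$ be
$$2(1-\theta)\ \text{ on }[0,\tfrac18],\qquad1\ \text{ on }(\tfrac18,\tfrac78),\qquad2\theta\ \text{ on }[\tfrac78,1].$$
For $c\in[3/8,5/8]$, the optimal price is $p^c=7/8+\theta/4-c\in[1/4,3/4]$, so strict complementarity holds. Assumptions 2.1 and 2.3 hold with
$$\bar r=\bar a=\lambda=1,\quad\underline d=\tfrac38,\quad\bar d=\tfrac58,\quad\delta=\tfrac18,\quad\bar p=\tfrac83,\quad\nu=\tfrac3{64},\quad\mu=2.$$
Assumption 2.2 follows from Lemma A.1. Note that $p^*\in[3/8,5/8]$.

Fix a $K$-update policy and put $\Delta=2+\sup_\theta\Delta_T(\mathcal P_\theta)$. The symbols $k,t_j,n_j,\alpha_j,\ell_j,V_j$ now refer to its random update times.

**A regularized copy.** Call a rule $\varphi$ *regular* if
$$\int_0^{1/8}\varphi+\int_{7/8}^1(1-\varphi)\le\frac1{16}.$$
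Let $\bar\varphi_j=\varphi_j$ if $\varphi_j$ is regular, and $\bar\varphi_j(r)=\mathbb I(r\ge1/2)$ otherwise. Each $\bar\varphi_j$ is regular and $\mathcal F_{t_j}$-measurable. The policy itself runs unchanged. Define
$$y_t^{(j)}=\mathbb I(U_t\le\bar\varphi_j(r_t)),\qquad\bar y_t=y_t^{(j(t))},\qquad u_t=\int\bar\varphi_{j(t)}\,d\mathcal P_\theta-\frac12,\qquad D=b-\sum_{t=1}^T\bar y_t .$$

For $j\le k$, let
$$X_j=b-\sum_{t\le t_j}\bar y_t-\sum_{t>t_j}y_t^{(j)},\qquad Z_j=\min\Big\{1,\frac{1+X_j^2}{V_j}\Big\}.$$
Thus $X_j$ is the final imbalance that would result from keeping rule $j$ until the end.

Let $J\le k$ be the first index with $n_{J+1}<|D|+1$, and set
$$\gamma_j=\frac1{n_{j+1}}-\frac1{n_j}\quad(j<k),\qquad\Gamma=\sum_{j<J}\gamma_j(1+X_j^2)+2\sqrt{1+X_J^2}.$$
We write $\mathbb E_\theta$ for expectation under $\mathcal P_\theta$. The symbol $\mathbb E$ also averages over the prior density $6\theta(1-\theta)$.

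**Lemma D.1 (Regret controls rates and imbalance).** For every $\theta$,
$$R_\theta:=\mathbb E_\theta\Big[\sum_tu_t^2+|D|\Big]\le\frac{C\Delta}{\theta(1-\theta)}.$$

**Lemma D.2 (Anti-concentration).** There is an absolute constant $C_1$ such that $\mathbb E\sum_{j\le k}\log(1/Z_j)\le C_1(K+1)$.

**Lemma D.3 (Cost of corrections).** We have $\mathbb E\Gamma\le C(\Delta+K+1)$.

**Lemma D.4 (Logarithmic floor).** For all large $T$, we have $\Delta\ge(\log T)/C$.

Lemma D.4 is the known multisecretary lower bound (Bray, 2025). We include a short proof for completeness.

**Proof of Lemma D.1.** *Comparison with the fluid value.* Let $Y(z)=\#\{1\le t\le T:r_t>z\}$. Then
$$\mathrm{OPT}=\int_0^1\min\{b,Y(z)\}\,dz,\qquad TF(p^*)=\int_0^1\min\{b,\mathbb E_\theta Y(z)\}\,dz .$$
The gap $\min\{b,\mathbb E_\theta Y\}-\mathbb E_\theta\min\{b,Y\}$ equals $\mathbb E_\theta(Y-b)^+$ if $\mathbb E_\theta Y\le b$, and $\mathbb E_\theta(b-Y)^+$ otherwise. Moreover $|b-\mathbb E_\theta Y(z)|\ge T|z-p^*|/3$. Hoeffding's inequality gives
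$$TF(p^*)-\mathbb E_\theta\mathrm{OPT}\le\int_0^1\!\int_{T|z-p^*|/3}^\infty e^{-2s^2/T}\,ds\,dz\le\int_0^\infty\frac{6s}Te^{-2s^2/T}ds=\frac32 .$$

If the policy has no inventory check, add one while keeping its rules and tentative decisions. This removes at most $v(y)+1/2$ accepted orders, each worth at most $1$, and removes all violation. So in either case the checked decisions $x$ satisfy
$$\Delta\ge TF(p^*)-\mathbb E_\theta\sum_tr_tx_t=\mathbb E_\theta\sum_t\mathcal L(\psi_t)+p^*\,\mathbb E_\theta b_T.\tag{11}$$
Here $\psi_t=\varphi_{j(t)}\mathbb I(b_{t-1}\ge1)$ and
$$\mathcal L(\psi)=\int|r-p^*|\,|\psi(r)-\mathbb I(r>p^*)|\,d\mathcal P_\theta .$$

*Loss of a rule.* Let $\kappa=\int|\psi-\mathbb I(r>p^*)|\,d\mathcal P_\theta$, so that $\kappa\ge|\int\psi\,d\mathcal P_\theta-\frac12|$. The density is at most $2$, so $\mathcal L(\psi)\ge z(\kappa-4z)$ for every $z\ge0$. Taking $z=\kappa/8$ gives $\mathcal L(\psi)\ge\kappa^2/16$. In particular, $\mathcal L(0)\ge1/64$.

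On the two outer intervals, $|r-p^*|\ge1/4$ and the density is at least $2\theta(1-\theta)$. So every irregular rule has loss at least $\theta(1-\theta)/32$.

Consequently, (11) bounds the expected number of out-of-stock periods by $64\Delta$. It bounds the expected number of periods with an irregular rule by $32\Delta/(\theta(1-\theta))$. It also gives
$$\mathbb E_\theta\sum_t\Big(\int\varphi_{j(t)}\,d\mathcal P_\theta-\frac12\Big)^2\le16\Delta,\qquad\mathbb E_\theta b_T\le\frac83\Delta .$$
Now $|b-\sum_ty_t|$ is at most $b_T$ plus the number of out-of-stock periods. Passing to the regularized copy changes this imbalance, and the sum of squares, by at most one per irregular period. ∎

**Proof of Lemma D.2.** Condition on $\mathcal F_{t_j}$, on the event $t_j<T$. Put
$$\Psi_j=\mathbb E\big[(\theta(1-\theta))^{-1/2}\mid\mathcal F_{t_j}\big].$$
Given also $\theta$, the count $Y=\sum_{t>t_j}y_t^{(j)}$ is binomial with parameters $n_j$ and $q(\theta)=\int\bar\varphi_j\,d\mathcal P_\theta$. By regularity, $q$ is affine with slope at least $1/8$, and $q(\theta)\ge\theta/8$ and $1-q(\theta)\ge(1-\theta)/8$.

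We bound the atoms of $Y$ in two ways. First, a binomial atom is at most $C/\sqrt{nq(1-q)}$. Thus for every integer $i$,
$$\mathbb P(Y=i\mid\mathcal F_{t_j})\le C\Psi_j/\sqrt{n_j}.\tag{12}$$

Second, the posterior of $\theta$ is $\mathrm{Beta}(2+k_+,2+k_-)$, where $k_\pm$ count the observed bids in the two outer intervals. This remains true at a stopping time, by conditioning on its value. Since $k_++k_-\le\alpha_j-1$, the posterior variance is at least $\hat\theta(1-\hat\theta)/(5\alpha_j)$, where $\hat\theta$ is the posterior mean.

A log-concave density on the line is bounded by the reciprocal of its standard deviation (Lovász and Vempala, 2007, Lemma 5.5). Jensen's inequality gives $(\hat\theta(1-\hat\theta))^{-1/2}\le\Psi_j$. So the posterior density is at most $\sqrt{5\alpha_j}\,\Psi_j$. Changing variables from $\theta$ to $q$,
$$\mathbb P(Y=i\mid\mathcal F_{t_j})\le8\sqrt{5\alpha_j}\,\Psi_j\int_0^1\binom{n_j}iq^i(1-q)^{n_j-i}dq=\frac{8\sqrt{5\alpha_j}\,\Psi_j}{n_j+1}.\tag{13}$$

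Since $V_j=n_j+n_j^2/\alpha_j$, estimates (12) and (13) bound every conditional atom of $X_j$ by $C\Psi_j/\sqrt{V_j}$. For $z\le1$, the event $Z_j<z$ is empty unless $zV_j>1$. In that case it contains at most $3\sqrt{zV_j}$ values of $X_j$. Hence
$$\mathbb P(Z_j<z\mid\mathcal F_{t_j})\le C\Psi_j\sqrt z .$$
Integrating with $z=e^{-s}$ gives $\mathbb E[\log(1/Z_j)\mid\mathcal F_{t_j}]\le C\Psi_j$. Finally, $\{j\le k\}\in\mathcal F_{t_j}$ and $\mathbb E_\theta k\le K$, so
$$\mathbb E\sum_{j\le k}\Psi_j=\mathbb E\frac{k+1}{\sqrt{\theta(1-\theta)}}\le\sqrt6\,(K+1).\qquad∎$$

**Proof of Lemma D.3.** Let $u^{(j)}$ be the value of $u_t$ in stage $j$. Then
$$X_j=D+\sum_{t>t_{j+1}}\big(\bar y_t-y_t^{(j)}\big)=D+\sum_{t>t_{j+1}}u_t-n_{j+1}u^{(j)}+M_j .$$
Given $\theta$ and $\mathcal F_{t_{j+1}}$, the remainder $M_j$ is a sum of $n_{j+1}$ martingale differences, each of variance at most $1$.

The first equality gives $|X_J|\le|D|+n_{J+1}\le2|D|+1$. For $j<J$, we bound the weighted squares of the four terms separately.

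1. If $J\ge1$, then $\sum_{j<J}\gamma_j\le1/n_J\le1/(|D|+1)$. So $\sum_{j<J}\gamma_j(1+D^2)\le1+|D|$.

2. For $0\le z\le T$, let $h(z)=\int_0^z|u_{T-\lfloor s\rfloor}|\,ds$. This function is nondecreasing, and $\gamma_j=\int_{n_{j+1}}^{n_j}z^{-2}dz$. Hardy's inequality $\int_0^T(h(z)/z)^2dz\le4\int_0^Th'(z)^2dz$ gives
$$\sum_{j<J}\gamma_j\Big(\sum_{t>t_{j+1}}u_t\Big)^2\le\sum_{j<J}\gamma_jh(n_{j+1})^2\le\int_0^T\frac{h(z)^2}{z^2}dz\le4\sum_tu_t^2 .$$

3. Since $\gamma_jn_{j+1}^2\le\ell_j$, we have $\sum_{j<J}\gamma_j(n_{j+1}u^{(j)})^2\le\sum_tu_t^2$.

4. Since $\{j<k\}\in\mathcal F_{t_{j+1}}$, we have
$$\mathbb E\sum_{j<J}\gamma_jM_j^2\le\mathbb E\sum_{j<k}\frac{M_j^2}{n_{j+1}}\le\mathbb Ek\le K .$$

Together these give $\mathbb E\Gamma\le C(\mathbb ER_\theta+K+1)$. The prior has $\mathbb E[1/(\theta(1-\theta))]=6$, so Lemma D.1 completes the proof. ∎

**Proof of Lemma D.4.** Work under $\theta=1/2$ and write $R=R_{1/2}$. The variables $\epsilon_t=\bar y_t-\frac12-u_t$ are martingale differences with conditional variance $\frac14-u_t^2$. They satisfy
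$$D+\sum_tu_t+\sum_t\epsilon_t=0.$$
Put $\beta_t=1/(T-t+\sqrt T)$, $G_t=\sum_{s\le t}\beta_s\epsilon_s$ and $\Lambda=\sum_t\beta_t$. Then $\frac12\log T\le\Lambda\le1+\log T$. Multiply the identity by $G_T$ and take expectations. Since $u_t$ is predictable,
$$\frac\Lambda4-R\le\sum_t\beta_t\mathbb E_\theta\epsilon_t^2=-\mathbb E_\theta[DG_T]-\sum_t\mathbb E_\theta[u_tG_{t-1}].$$

We have $\sum_t\mathbb E_\theta G_{t-1}^2\le\frac14\sum_s\beta_s^2(T-s)\le\Lambda/4$. So the last sum in the display has absolute value at most $R/2+\Lambda/8$.

Since $\sum_t\beta_t^2\le2/\sqrt T$, Azuma's inequality gives $\mathbb P_\theta(|G_T|>1)\le2e^{-\sqrt T/4}$. Thus $\mathbb E_\theta|DG_T|\le R+2T\Lambda e^{-\sqrt T/4}$.

It follows that $\Lambda/8\le\frac52R+o(1)$, and Lemma D.1 gives the claim. ∎
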